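# Pricing American Options with Restricted Hedges: A Duality Relation and Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

Haugh and Kogan (2004) and Rogers (2002) expressed the price of an American option as a minimum over all (super)martingales. We extend this relation to every convex set of hedges, for integrable payoffs with finitely many exercise dates in a Brownian filtration. The restricted dual value equals an expected payoff under a drift of expected energy at most 2, less the most that the admissible hedges can earn from that drift. The constant 2 is sharp. For Lipschitz stochastic differential equations and Lipschitz payoffs, both possibly path dependent, we deduce that a duality gap of $\varepsilon$ is achieved by a bounded hedge with mean-square variation $O(\log(1/\varepsilon))$. This order is optimal, while the variation of an exact dual solution can be proportional to the number of exercise dates. Under the same assumptions we bound the gap caused by missing instruments, discrete trading, delay, and transaction costs. The constants depend on the horizon, the Lipschitz constants, and the operator norm of the volatility, but not otherwise on the dimension or the exercise dates.

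## 1. Introduction

Upper bounds on the prices of high-dimensional American options rest on the duality relation of Haugh and Kogan (2004, Theorem 1) and Rogers (2002), which has a precursor in Davis and Karatzas (1994). Every supermartingale gives an upper bound, and the discounted value process gives the exact price. A numerical method, however, searches a limited family of martingales, and a seller is limited by the market. The relation does not say what such a restriction costs.

The usual way to bound this cost is to approximate the optimal martingale or the value function. This is the approach of Belomestny et al. (2009), Desai et al. (2012), Belomestny (2013), Bayer et al. (2023), and Ye and Wong (2025). Rates then require regularity of the optimal hedge. The estimates of Ma and Zhang (2005) and Bouchard and Chassagneux (2008) concern Markov payoffs, and either deteriorate with the number of exercise dates or need more than Lipschitz continuity. Ye and Wong use a number of trades polynomial in the dimension within each exercise period. For a single asset, Hussain and Shashiashvili (2010) study discrete hedging of convex payoffs. Kifer (2006) treats Lipschitz path-dependent payoffs in the Black–Scholes model and obtains an expected maximal shortfall of order $n^{-1/4}(\log n)^{3/4}$ with $n$ trades.

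Our main result, Theorem 1, is a duality relation for an arbitrary convex set of hedges. It needs only a Brownian filtration, finitely many exercise dates, and an integrable payoff, and it contains the Haugh–Kogan equality as the unrestricted case. It shows that a set of hedges need not approximate the optimal martingale. It only needs to profit from drifts of expected energy at most 2.

For Lipschitz dynamics and payoffs, this gives bounds that are uniform in the dimension and the exercise dates. Theorem 2 shows that a mean-square variation of order $\log(1/\varepsilon)$ in the hedge suffices for a gap of order $\varepsilon$. Theorem 3 treats several trading restrictions at once. In the Markov case, Theorem 4 builds an explicit martingale from an approximate price function, without derivatives or conditional expectations. We are not aware of earlier bounds with this uniformity, even for Markov payoffs.

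The tools have a history. The drift of a Brownian motion before a random time is due to Jeulin and Yor (1978). Its energy bound is essentially classical; see Yor (1985), and Kardaras (2015) for the change of measure used below. Balsubramani (2026) also measures the anticipation of a random time by relative entropy. Turning an entropy bound into a coupling is the idea behind Talagrand (1996), and Acciaio et al. (2020) use causal couplings to bound the value of extra information in stopping problems. The infimal convolution in §4 is suggested by Maurey (1991) and Bobkov and Götze (1999). Our contribution is to apply these tools to the random exercise date that is conjugate to the restricted dual problem, and to offset the resulting drift by trading.

The setting is given in §2 and the duality relation and its consequences in §3. The explicit martingale is in §4, examples showing sharpness are in §5, and §6 concludes.

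## 2. Problem Formulation

**Information Set.** Under the risk-neutral measure $Q$, let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. We write $E_t$ for expectation given $\mathcal F_t$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|x\|_t=\sup_{s\le t}|x_s|$.

**Exercise Dates and Payoff.** The set of exercise dates $\mathcal T\subset[0,T]$ is finite and contains $0$ and $T$. The discounted payoff $h_t$ is integrable and $\mathcal F_t$-measurable. We write it as $h_t(W)$, a Borel function of the path up to time $t$.

**Option Price.** The price is $V_0=\sup_\tau E[h_\tau]$, where $\tau$ ranges over $(\mathcal F_t)$-stopping times with values in $\mathcal T$.

**Hedges.** A *dual variable* is a supermartingale
$$\pi_t=\int_0^t\zeta_s\cdot dW_s-C_t .$$
Here $\zeta$ is progressively measurable with $E\int_0^T|\zeta_t|^2dt<\infty$, and the cumulative cost $C$ is adapted, integrable, and nondecreasing, with $C_0=0$. For a set $\Pi$ of dual variables, put
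$$F(\pi)=E\Big[\max_{t\in\mathcal T}(h_t-\pi_t)\Big],\qquad U(\Pi)=\inf_{\pi\in\Pi}F(\pi).$$
Optional sampling gives $F(\pi)\ge V_0$. We call $F(\pi)-V_0$ the *gap*.

Replacing $h_0$ by $V_0$ leaves the price unchanged and turns the gap into the expected maximal shortfall $E\max_t(h_t-V_0-\pi_t)^+$. Theorems 2–4 therefore also hold for the shortfall.

**Lipschitz Models.** Theorems 2–4 use the following assumption. Theorem 1 does not.

ASSUMPTION L. *The payoff is $h_t=g(t,X)$, where $X_0\in\mathbb R^d$ is fixed and*
$$dX_t=b(t,X)\,dt+\sigma(t,X)\,dW_t .\tag{1}$$
*The functionals $b,\sigma,g$ are Borel and nonanticipative, and $b(\cdot,0)$ and $\sigma(\cdot,0)$ are bounded. With respect to $\|\cdot\|_t$, the maps $b(t,\cdot)$ and $\sigma(t,\cdot)$ are $K$-Lipschitz and $g(t,\cdot)$ is $L$-Lipschitz.*

Write $\sigma_t=\sigma(t,X)$ and $S_t=\int_0^t\sigma_s\,dW_s$. If $X$ is a vector of discounted asset prices, then $\int\theta\cdot dS$ is the discounted gain from holding $\theta$ shares. Set
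$$\bar\sigma=\Big(E\operatorname*{ess\,sup}_{t\le T}\|\sigma_t\|_{\rm op}^4\Big)^{1/4},\qquad
\Lambda=\begin{cases}2Le^{(2K+9K^2)T},&K>0,\\ L,&K=0.\end{cases}$$
Both are finite, and we assume that they are positive.

For example, consider the call on the maximum of $d$ independent, identically distributed Black–Scholes assets, as in Haugh and Kogan (2004). Then $K$ and $L$ do not depend on $d$, and $\bar\sigma$ grows more slowly than any positive power of $d$.

## 3. Theory

The argument has three steps.

*Step 1.* Represent the restricted dual value by a random exercise date, which may anticipate the future.

*Step 2.* Convert this anticipation into a drift of bounded expected energy.

*Step 3.* Find an admissible hedge that earns almost as much from the drift as the option holder does.

### 3.1. The Restricted Dual Problem

THEOREM 1 (RESTRICTED DUALITY RELATION). *Let $h$ be any integrable adapted payoff and $\Pi$ any nonempty convex set of dual variables. On an extension of the probability space there are a filtration $\mathcal G_t\supseteq\mathcal F_t$, a $\mathcal G$-Brownian motion $W'$, a $\mathcal G$-stopping time $\rho$ with values in $\mathcal T$, and a drift $\alpha_t=\beta_t1_{\{t\le\rho\}}$ with $\beta$ $\mathcal F$-predictable, such that*
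$$W_t=W'_t+\int_0^t\alpha_s\,ds\quad(t\le\rho),\qquad E\int_0^T|\alpha_t|^2dt\le2,\tag{2}$$
*and*
$$U(\Pi)=E[h_\rho(W)]-\sup_{\pi\in\Pi}E\Big[\int_0^T\zeta_t\cdot\alpha_t\,dt-C_\rho\Big].\tag{3}$$
*Moreover, $E[h_\rho(W')]\le V_0$, so that*
$$0\le U(\Pi)-V_0\le E\big[h_\rho(W)-h_\rho(W')\big]-\sup_{\pi\in\Pi}E\Big[\int_0^T\zeta_t\cdot\alpha_t\,dt-C_\rho\Big].\tag{4}$$
*The constant 2 in (2) cannot be replaced by a smaller universal constant.*

Step 2 is the following form of the Jeulin–Yor decomposition.

LEMMA 1 (DRIFT BEFORE A RANDOM DATE). *Let $\rho$ be any $\mathcal T$-valued random variable on an extension of the probability space. Let $B$ be a $d$-dimensional Brownian motion independent of $(W,\rho)$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(B_s,1_{\{\rho\le s\}}:s\le t)$. There is an $\mathcal F$-predictable $\beta$ such that, with $\alpha_t=\beta_t1_{\{t\le\rho\}}$ and $\mathcal E=\int_0^T|\alpha_t|^2dt$:*

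(a) *$W'_t=W_{t\wedge\rho}-\int_0^t\alpha_sds+B_t-B_{t\wedge\rho}$ is a $\mathcal G$-Brownian motion;*

(b) *$E[\mathcal E]\le2$ and $E[\mathcal E^2]\le32$;*

(c) *for every square-integrable $\mathcal F$-progressive $\zeta$,*
$$\int_0^{t\wedge\rho}\zeta\cdot dW=\int_0^{t\wedge\rho}\zeta\cdot dW'+\int_0^t\zeta\cdot\alpha\,ds .$$

PROOF. See Appendix A.1. □

PROOF OF THEOREM 1. On $L^1(\mathcal F_T;\mathbb R^{\mathcal T})$ define
$$p(Y)=E\max_tY_t,\qquad q(Y)=\inf_{\pi\in\Pi}p(Y-\pi).$$
The function $q$ is convex, is finite because $q(Y)\ge E[Y_0]$, and is Lipschitz. It therefore has a subgradient at $h$, of the form $\varphi(Y)=E\sum_tx_tY_t$ with bounded $\mathcal F_T$-measurable $x_t$. For every $Y$ and every $\pi\in\Pi$,
$$p(Y)\ge q(Y+\pi)\ge U(\Pi)+\varphi(Y+\pi-h).\tag{5}$$

Replace $Y$ by $kY$ and let $k\to\infty$. This gives $\varphi\le p$. Taking $Y$ equal to $-1_A$ in one coordinate and zero elsewhere shows that $x_t\ge0$. Taking every coordinate equal to $1_A$, and then to $-1_A$, shows that $\sum_tx_t=1$.

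With $Y=0$, (5) gives $U(\Pi)\le\varphi(h-\pi)\le F(\pi)$. Hence $U(\Pi)=\inf_\pi\varphi(h-\pi)$. Draw $\rho$ so that $Q(\rho=t\mid\mathcal F_T)=x_t$. Then
$$U(\Pi)=E[h_\rho]-\sup_{\pi\in\Pi}E[\pi_\rho].$$
Apply Lemma 1. Parts (a) and (b) give (2). Part (c) gives $E[\pi_\rho]=E[\int\zeta\cdot\alpha\,dt-C_\rho]$, and hence (3).

Let $V_t(W)$, $t\in\mathcal T$, be the Snell envelope of $h$. The increments of $W'$ after $t$ are independent of $\mathcal G_t$, so $V_t(W')$ is a $\mathcal G$-supermartingale dominating $h_t(W')$. Optional sampling gives $E[h_\rho(W')]\le V_0$, and (4) follows.

For sharpness, take $d=1$, $\Pi=\{0\}$, and $h_t=W_t-t/2$. Any representation as in the theorem satisfies
$$U(\Pi)=E\int_0^\rho(\alpha_t-\tfrac12)\,dt\le\tfrac12E\int_0^T\alpha_t^2\,dt .$$
As $T\to\infty$ and the exercise dates become dense, $U(\Pi)$ tends to $E\sup_{t\ge0}(W_t-t/2)=1$. □

Suppose that $\Pi$ contains all square-integrable martingales starting at zero. The supremum in (3) is finite, so $E\int\zeta\cdot\alpha\,dt=0$ for every $\zeta$. The choices $\zeta=\beta1_{\{|\beta|\le k\}}$ force $\alpha=0$. Thus $W=W'$ up to $\rho$, and (4) reduces to the Haugh–Kogan equality $U(\Pi)=V_0$.

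For Lipschitz models, (4) reduces the dual problem to tracking one bounded process until $\rho$.

PROPOSITION 1 (REDUCTION TO TRACKING). *Under Assumption L, let $\Pi$ be nonempty and convex, and let $\rho,\alpha$ be as constructed above. There is an $\mathcal F$-progressive process $H$ with $|H|\le1$ such that, for every $\pi=\int\theta\cdot dS-C$ in $\Pi$,*
$$U(\Pi)-V_0\le E\int_0^\rho(\Lambda H_t-\theta_t)\cdot\sigma_t\alpha_t\,dt+E[C_\rho].\tag{6}$$
*Furthermore,*
$$E\int_0^T|\sigma_t\alpha_t|^2dt\le\sqrt{32}\,\bar\sigma^2\le(3\bar\sigma)^2,\tag{7}$$
*and there is a nondecreasing $\kappa:[0,T]\to[0,2]$ such that $\hat H_t=H_t1_{\{t<\rho\}}$ satisfies*
$$E|\hat H_0|^2\le\kappa(0),\qquad E|\hat H_t-\hat H_s|^2\le\kappa(t)-\kappa(s)\quad(s\le t).\tag{8}$$

PROOF. See Appendix A.2. □

### 3.2. Regular Solutions of the Dual Problem

We measure how much a hedge moves by its *mean-square variation*
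$$J(\theta)=\sup\sum_kE|\theta_{u_{k+1}}-\theta_{u_k}|^2,$$
where the supremum is over deterministic partitions $(u_k)$ of $[0,T]$.

THEOREM 2 (REGULARITY OF THE DUAL SOLUTION). *Under Assumption L, for every $\varepsilon\in(0,1]$ there is a càdlàg adapted $\theta$ with $|\theta|\le\Lambda$ such that*
$$F\Big(\int\theta\cdot dS\Big)\le V_0+2\Lambda\bar\sigma\sqrt T\,\varepsilon,\qquad J(\theta)\le36\Lambda^2\log(1+\varepsilon^{-2}).$$

PROOF. See Appendix A.3. □

Thus the gap decreases exponentially in the variation that the seller is allowed. Theorem 5(a) shows that the logarithm cannot be improved. It also shows that an exactly optimal hedge can have variation proportional to the number of exercise dates.

### 3.3. The Upper Bound Under Trading Restrictions

Let $t_i=i\delta$, where $\delta=T/n$. Fix an orthogonal projection $P$ on $\mathbb R^d$, a delay $\ell\ge0$, and a cost rate $\lambda\ge0$. The seller holds $\theta_i$ on $(t_i,t_{i+1}]$, subject to three restrictions.

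- The position lies in the range of $P$, and $|\theta_i|\le\Lambda$.
- The position is $\mathcal F_{(t_i-\ell)^+}$-measurable.
- Trades are charged by Euclidean size: $C_t=\lambda\sum_{t_i<t}|\theta_i-\theta_{i-1}|$, with $\theta_{-1}=0$.

The trading dates need not be related to the exercise dates. Let $\Pi_*$ be the resulting set of processes $\int\theta\cdot dS-C$, and put
$$\sigma_\perp^2=E\int_0^T\|(I-P)\sigma_t\|_{\rm op}^2\,dt .$$

THEOREM 3 (TIGHTNESS OF THE RESTRICTED BOUND). *Under Assumption L,*
$$0\le U(\Pi_*)-V_0\le\sqrt2\,\Lambda\big(\sigma_\perp+3\bar\sigma\sqrt{\delta+\ell}+\lambda\sqrt n\big).\tag{9}$$

PROOF. See Appendix A.4. □

Unhedged risk enters (9) only through its largest singular value, however many factors are left unhedged. Taking $P=0$, $\ell=\lambda=0$, and $n\to\infty$ gives an additive prophet inequality. In particular, for $X=W$ in any dimension,
$$E\max_{t\in\mathcal T}h_t\le V_0+L\sqrt{2T}.$$
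If $P=I$ and $\ell=0$, choosing $n$ of order $1/\lambda$ gives a gap of $O(\sqrt\lambda)$ as $\lambda\to0$.

## 4. Implementation

Theorems 2 and 3 are existence results. For discrete trading without other frictions, the Markov case admits an explicit construction.

Suppose that $b$, $\sigma$, and $g$ depend only on time and the current state. Let $v(t,x)$ be the discounted option value with exercise dates $\mathcal T\cap[t,T]$, and let $\tilde v_i$ be any continuous approximation to $v(t_i,\cdot)$. Put $r=\bar\sigma\sqrt{2\delta}$. At $t_i$, select a measurable minimizer
$$y_i\in\operatorname*{arg\,min}_{|y|\le r}\Big\{\tilde v_i(X_{t_i}-y)+\frac{\Lambda}{2r}|y|^2\Big\},\qquad\text{and set }\ \theta_i=\frac\Lambda r\,y_i .\tag{10}$$
Hold $\theta_i$ on $(t_i,t_{i+1}]$. The local approximation error is
$$\epsilon_i=\sup_{|y|\le r}\big|\tilde v_i(X_{t_i}-y)-v(t_i,X_{t_i}-y)\big|.$$

THEOREM 4 (AN EXPLICIT UPPER BOUND). *Under Assumption L, in the Markov case, the martingale $\pi=\int\theta\cdot dS$ defined by (10) satisfies*
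$$V_0\le F(\pi)\le V_0+c\,\Lambda\bar\sigma\sqrt{2T/n}+2\sum_{i=0}^{n-1}E[\epsilon_i],$$
*where $c$ depends only on $K$ and $T$. If $K=0$, one may take $c=1$.*

PROOF. See Appendix A.5. □

Theorem 2 of Haugh and Kogan (2004) sums approximation errors over all exercise dates, and its martingale requires a conditional expectation at each of them. Here the sum runs over trading dates of our choosing, and no inner simulation is needed. In exchange, the errors are measured locally uniformly, and one must solve (10), which need not be convex. We make no claim about the running time of that step.

## 5. Examples

The logarithm in Theorem 2 and the orders $n^{-1/2}$ and $\sqrt\lambda$ in §3.3 are already optimal in one dimension.

THEOREM 5 (SHARPNESS). *Let $d=T=1$ and $X=W$. There is a universal $c\in(0,1)$ for which the following hold, with bounded Markov payoffs and $L=1$.*

(a) *For each $m\ge1$ there is an option with $m+1$ exercise dates such that every martingale $\int\theta\,dW$ with gap at most $c^m$ has $J(\theta)\ge cm$.*

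(b) *There is an option with two exercise dates with both of the following properties. Every hedge that changes at most $n\ge1$ times, even at adaptively chosen times, has gap at least $c/\sqrt n$. Every hedge that pays $\lambda\in(0,1]$ per unit of total variation of $\theta$ has gap at least $c\sqrt\lambda$.*

PROOF. See Appendix A.6. □

## 6. Conclusions

In a Brownian market, the foresight in the dual problem acts as a drift of expected energy at most 2. This yields a duality relation for every convex set of hedges. For Lipschitz models it yields nearly optimal hedges of logarithmic variation, together with bounds under trading frictions that are uniform in the dimension and the exercise dates. Computing the hedges of Theorem 2 efficiently, and extending the results to models with jumps, remain open.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Write $\mathcal T=\{s_0<\dots<s_m\}$ and $A_j=\{\rho>s_j\}$. Let $Z^j_t=Q(A_j\mid\mathcal F_t)$, a continuous martingale with $dZ^j=z^j\cdot dW$. On $(s_j,s_{j+1}]$ define $\beta=z^j/Z^j$, with $\beta=0$ where $Z^j=0$.

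(a) Suppose $Q(A_j)>0$. The measure $Q(\cdot\mid A_j)$ has density $Z^j_t/Z^j_0$ on $\mathcal F_t\vee\sigma(B_s:s\le t)$. Under this measure $Z^j$ never vanishes. By Girsanov's theorem for absolutely continuous measures, $W-\int z^j/Z^j\,dt$ is then a Brownian motion in that filtration.

Let $s_j\le s<t\le s_{j+1}$. On $A_j$, the $\sigma$-field $\mathcal G_s$ has the same trace as $\mathcal F_s\vee\sigma(B_u:u\le s)$, and $W'_t-W'_s=W_t-W_s-\int_s^t\beta\,du$. On $A_j^c$, the increment is $B_t-B_s$. Since $A_j\in\mathcal G_s$, the increment has conditional law $N(0,(t-s)I)$ given $\mathcal G_s$. As $W'$ is continuous and adapted, (a) follows.

(b) Define $N_0=1$ and $N_t=N_{s_j}Z^j_t/Z^j_{s_j}$ on $[s_j,s_{j+1}]$, with $0/0=1$. This is a nonnegative $\mathcal F$-martingale. By the maximal inequality, $\xi=\log\sup_tN_t\ge0$ satisfies $Q(\xi>x)\le e^{-x}$. Hence $E[\xi]\le1$ and $E[\xi^2]\le2$.

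Itô's formula, applied on each $A_j$, gives
$$\int_0^t\alpha\cdot dW'+\frac12\int_0^t|\alpha|^2ds=\log N_{t\wedge\rho}\le\xi .$$
Localization and monotone convergence give $E[\mathcal E]\le2$. The same inequality and the Itô isometry then give
$$\|\mathcal E\|_{L^2}\le2\|\xi\|_{L^2}+2(E[\mathcal E])^{1/2}\le4\sqrt2 .$$

(c) For elementary $\zeta$, this is the definition of $W'$. By (b), each of the three terms is continuous as a map from $L^2(dt\times Q)$ to $L^1$. The general case follows by density. □

### A.2. Proof of Proposition 1

We first record a stability estimate. Let $D$ be continuous and adapted, with $E\|D\|_T<\infty$ and
$$D_t=Y_t+\int_0^t\mu_s\,ds+\int_0^t\nu_s\,dW'_s,\qquad|\mu_s|,|\nu_s|\le K\|D\|_s .$$
Then
$$L\,E\|D\|_T\le\Lambda\,E\|Y\|_T .\tag{11}$$

This is immediate if $K=0$. Otherwise, use the inequality $E\|M\|_t\le3E(\operatorname{tr}\langle M\rangle_t)^{1/2}$ for continuous local martingales starting at zero. It holds in every dimension, by Lenglart's inequality with exponent $1/2$ (Revuz and Yor 1999, Proposition IV.4.7). With $f(t)=E\|D\|_t$,
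$$\begin{aligned}f(t)&\le E\|Y\|_T+K\int_0^tf\,ds+3K\,E\Big(\|D\|_t\int_0^t\|D\|_s\,ds\Big)^{1/2}\\&\le E\|Y\|_T+\tfrac12f(t)+\big(K+\tfrac92K^2\big)\int_0^tf\,ds .\end{aligned}$$
Gronwall's inequality gives (11).

Let $X'$ solve (1) with $W'$ in place of $W$, so that $h_t(W')=g(t,X')$. By Lemma 1(c), estimate (11) applies to $D_t=X_{t\wedge\rho}-X'_{t\wedge\rho}$ and $Y_t=\int_0^t\sigma_s\alpha_s\,ds$. Hence
$$E[h_\rho(W)-h_\rho(W')]\le\Lambda\,E\|Y\|_T .\tag{12}$$

Let $\gamma$ be the first time at which $|Y|$ attains its maximum, and let $u=Y_\gamma/|Y_\gamma|$, with $u=0$ if $Y_\gamma=0$. Since $Y$ is constant after $\rho$, we have $\gamma\le\rho$. Take càdlàg versions of
$$Z_t=Q(\rho>t\mid\mathcal F_t),\qquad G_t=E_t[u1_{\{\gamma>t\}}].\tag{13}$$
Then $|G|\le Z$. Put $H=G/Z$, with $H=0$ where $Z=0$. Because $\sigma_t\beta_t$ is $\mathcal F_t$-measurable,
$$E\|Y\|_T=\int_0^TE[1_{\{\gamma>t\}}u\cdot\sigma_t\beta_t]\,dt=\int_0^TE[Z_tH_t\cdot\sigma_t\beta_t]\,dt=E\int_0^\rho H_t\cdot\sigma_t\alpha_t\,dt .$$
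Together with (4) and (12), this proves (6). Inequality (7) follows from Cauchy–Schwarz and $E[\mathcal E^2]\le32$.

Finally, $u1_{\{\gamma>t\}}$ is a function of $(W,\rho)$ that vanishes off $\{\rho>t\}$. Therefore $\hat H_t=E[u1_{\{\gamma>t\}}\mid\mathcal G_t]$. For $s\le t$ it follows that
$$E|\hat H_t-\hat H_s|^2=E|\hat H_t|^2-E|\hat H_s|^2+2E[\hat H_s\cdot u\,1_{\{s<\gamma\le t\}}].$$
Thus (8) holds with $\kappa(t)=E|\hat H_t|^2+2Q(\gamma\le t)$. This function is nonnegative, is nondecreasing by (8), and has $\kappa(T)=2$. □

### A.3. Proof of Theorem 2

Put $\eta=\varepsilon^2$ and $k=\log(1+1/\eta)$. Let $\Pi$ consist of the martingales $\int\theta\cdot dS$ with $\theta$ càdlàg and adapted, $|\theta|\le\Lambda$, and $J(\theta)\le36\Lambda^2k$. This set is convex because $\sqrt J$ is a seminorm. Apply Proposition 1 and, with the notation (13), define
$$z=Z+\eta,\qquad x=G/z .$$
Then $|x|\le1$ and $x_T=0$.

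*Variation.* We show that $J(x)\le36k$. Fix a partition; all sums below run over its consecutive points $s<t$.

Let $\psi(w)=w-1-\log w\ge0$. If $y$ is a supermartingale with values in $[\eta,1+\eta]$, then $E_s[1-y_t/y_s]\ge0$, and
$$\sum E[1-y_t/y_s]+\sum E\,\psi(y_t/y_s)=E\log(y_0/y_T)\le k .\tag{14}$$
This applies to $z$ and to $p_t=Q(\gamma>t\mid\mathcal F_t)+\eta$. Note that $p\le z$.

Write $\Delta=x_t-x_s$ and $w=z_t/z_s$. Then
$$\Delta=(1-w)\Delta+\frac{G_t-G_s}{z_s}+(1-w)x_s .$$
Since $|E_s[G_t-G_s]|\le E_s[p_s-p_t]$, we obtain
$$|E_s\Delta|\le E_s\big[|1-w||\Delta|\big]+E_s[1-p_t/p_s]+E_s[1-w].\tag{15}$$

We have $\psi(w)\ge(w-1)^2/(2\max(w,1))$. For $w\le2$, this gives
$$|1-w||\Delta|\le\tfrac14|\Delta|^2+(1-w)^2\le\tfrac14|\Delta|^2+4\psi(w).$$
For $w\ge2$, it gives $|1-w||\Delta|\le2(w-1)\le8\psi(w)$. Sum (15) and apply (14) to $z$ and $p$:
$$\sum E|E_s\Delta|\le\tfrac14\sum E|\Delta|^2+9k .$$
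On the other hand,
$$\sum E|\Delta|^2=E|x_T|^2-E|x_0|^2-2\sum E[x_s\cdot E_s\Delta]\le2\sum E|E_s\Delta| .$$
The last two displays give $\sum E|\Delta|^2\le36k$. Hence $\int\Lambda x\cdot dS$ belongs to $\Pi$.

*Tracking error.* Since $H-x=\eta H/(Z+\eta)$,
$$E\int_0^\rho|H_t-x_t|^2dt\le\int_0^TE\frac{\eta^2Z_t}{(Z_t+\eta)^2}\,dt\le\frac{T\eta}4 .$$
By (6), (7), and Cauchy–Schwarz, $U(\Pi)-V_0\le\frac32\Lambda\bar\sigma\sqrt T\,\varepsilon$. Some member of $\Pi$ therefore has gap at most $2\Lambda\bar\sigma\sqrt T\,\varepsilon$. □

### A.4. Proof of Theorem 3

Enlarge $\Pi_*$ by allowing every cost process that dominates the stated one. The enlarged set is convex and has the same dual value. Apply Proposition 1 to it, and take
$$\theta_i=\Lambda PH_{u_i},\qquad u_i=(t_i-\ell)^+ .$$
On $(t_i,t_{i+1}]$,
$$\Lambda H_t-\theta_i=\Lambda(I-P)H_t+\Lambda P(H_t-H_{u_i}).$$

By Cauchy–Schwarz and (2), the first term contributes at most $\sqrt2\,\Lambda\sigma_\perp$ to (6).

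On $\{t<\rho\}$ we have $H_t-H_{u_i}=\hat H_t-\hat H_{u_i}$. By (8),
$$\sum_iE\int_{t_i}^{t_{i+1}}1_{\{t<\rho\}}|H_t-H_{u_i}|^2dt\le\int_0^T\big[\kappa(t)-\kappa((t-\delta-\ell)^+)\big]dt\le2(\delta+\ell).$$
By (7), the second term therefore contributes at most $3\Lambda\bar\sigma\sqrt{2(\delta+\ell)}$.

Only trades with $t_i<\rho$ enter $C_\rho$. By Cauchy–Schwarz and (8),
$$E[C_\rho]\le\lambda\Lambda\Big(E|\hat H_0|+\sum_{i=1}^{n-1}E|\hat H_{u_i}-\hat H_{u_{i-1}}|\Big)\le\lambda\Lambda\sqrt{2n}.$$
Adding the three bounds gives (9). □

### A.5. Proof of Theorem 4

Applying (11) to two solutions with different initial states shows that $v(t,\cdot)$ is $\Lambda$-Lipschitz. Its Moreau envelope
$$v^r(t,x)=\inf_y\Big\{v(t,x-y)+\frac\Lambda{2r}|y|^2\Big\}$$
therefore satisfies $v-\Lambda r/2\le v^r\le v$. The infimum is attained in $|y|\le r$, because radial projection onto this ball does not increase the objective. Consequently,
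$$v(t_i,X_{t_i}-y_i)+\frac\Lambda{2r}|y_i|^2\le v^r(t_i,X_{t_i})+2\epsilon_i .\tag{16}$$

Let $\rho$ be the first maximizer of $h_t-\pi_t$ on $\mathcal T$, and apply Lemma 1 to it. Then
$$F(\pi)\le E[v^r(\rho,X_\rho)-\pi_\rho]+\Lambda r/2 .\tag{17}$$

Fix $i$ and put $\rho_i=(\rho\wedge t_{i+1})\vee t_i$. Let $X'$ solve (1) from the state $X_{t_i}-y_i$ at time $t_i$, driven by $W'$. The process $v(t,X'_t)$ is a $\mathcal G$-supermartingale, and $\rho_i$ takes finitely many values. Hence
$$E\,v(\rho_i,X'_{\rho_i})\le E\,v(t_i,X_{t_i}-y_i).\tag{18}$$

For $t\in[t_i,t_{i+1}]$, let $R_t=X_{t\wedge\rho_i}-X'_{t\wedge\rho_i}-y_i$. By Lemma 1(c),
$$R_t=\int_{t_i}^t\mu\,ds+\int_{t_i}^t\nu\,dW'+\int_{t_i}^t\sigma\alpha\,ds,\qquad|\mu_s|,|\nu_s|\le K(r+|R_s|),\tag{19}$$
and $E[\pi_{\rho_i}-\pi_{t_i}]=E\int_{t_i}^{t_{i+1}}\theta_i\cdot\sigma\alpha\,ds$. Using $y=y_i+R_{t_{i+1}}$ in the definition of $v^r$ gives
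$$v^r(\rho_i,X_{\rho_i})\le v(\rho_i,X'_{\rho_i})+\frac\Lambda{2r}|y_i|^2+\theta_i\cdot R_{t_{i+1}}+\frac\Lambda{2r}|R_{t_{i+1}}|^2 .$$
Take expectations, subtract the hedging gain, and use (16), (18), and (19). The terms linear in $\alpha$ cancel, leaving
$$\begin{aligned}&E\big[v^r(\rho_i,X_{\rho_i})-v^r(t_i,X_{t_i})-(\pi_{\rho_i}-\pi_{t_i})\big]\\&\qquad\le2E[\epsilon_i]+\Lambda K\int_{t_i}^{t_{i+1}}(r+E|R_s|)\,ds+\frac\Lambda{2r}E|R_{t_{i+1}}|^2 .\end{aligned}\tag{20}$$

Let $a_i=\delta\,E\int_{t_i}^{t_{i+1}}|\sigma\alpha|^2ds$. As in (7), Lemma 1(b) gives $\sum_ia_i\le3r^2$. From (19),
$$E|R_t|^2\le3a_i+6(T+1)K^2\int_{t_i}^t(r^2+E|R_s|^2)\,ds .$$
Gronwall's inequality gives $E|R_t|^2\le c_1(a_i+r^2\delta)$, with $c_1=c_1(K,T)$. Also $E|R_s|\le r/2+E|R_s|^2/(2r)$.

The right sides of (20) therefore sum to at most $2\sum_iE[\epsilon_i]+c_2(K,T)\Lambda r$. The left sides telescope to $E[v^r(\rho,X_\rho)-\pi_\rho]-v^r(0,X_0)$. Since $v^r(0,X_0)\le V_0$, the result follows from (17).

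If $K=0$, then $\sigma$ is deterministic, so $\sum_ia_i\le2\bar\sigma^2\delta=r^2$. In this case $E|R_{t_{i+1}}|^2\le a_i$. We may take $c_2=1/2$, which gives $c=1$. □

### A.6. Proof of Theorem 5

Let
$$\xi=\cos W_1-e^{-1/2}=\int_0^1D_t\,dW_t,\qquad D_t=-e^{-(1-t)/2}\sin W_t .$$
Divide $[1/2,1]$ into $N$ equal cells. For a cell $A$, put $o_A(f)=\inf_{y\in\mathbb R}(\int_A(f_t-y)^2dt)^{1/2}$.

**Claim.** *There is a universal $c_0>0$ with the following property. If $E|\xi-\int_0^1\theta\,dW|\le c_0/(16\sqrt N)$, then, with probability at least $1/4$, at least $N/2$ cells have $o_A(\theta)\ge c_0/N$.*

To prove the claim, consider the processes $(D_{s+lt}-D_s)/\sqrt l$, $0\le t\le1$, where $[s,s+l]\subset[1/2,1]$. Every sequence of them has a subsequence that converges in law in $C[0,1]$ to an almost surely nonconstant process. Indeed, along a subsequence $(s,l)$ converges. If $l$ has a positive limit, the limiting process belongs to the same family. If $l\to0$, it is $-e^{-(1-s)/2}\cos(W_s)$ times an independent Brownian motion.

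By the portmanteau theorem, there is therefore a $c_0>0$ such that $Q(o_A(D)<2c_0/N)\le1/8$ for every $N$ and every cell. By Markov's inequality, with probability at least $1/2$, at most $N/4$ cells have $o_A(D)<2c_0/N$.

Let $M=\int(D-\theta)\,dW$ and $x=c_0/(2\sqrt N)$. Let $\tau$ be the first time at which $|M|=x$, capped at 1. Then
$$Q(\langle M\rangle_1\ge x^2)\le Q(\|M\|_1\ge x)+\frac{E[M_\tau^2]}{x^2}\le\frac{2E|M_1|}{x}\le\frac14 ,$$
where $\|M\|_1=\sup_{t\le1}|M_t|$. When $\langle M\rangle_1<x^2$, at most $N/4$ cells have $\int_A(D-\theta)^2dt>c_0^2/N^2$. The triangle inequality now proves the claim.

*Part (a).* Let $a=\min(1/4,c_0/128)$. The exercise dates are $0$ and $s_j=a^{2j}$ for $0\le j<m$. Set
$$h_0=0,\qquad h_{s_j}=\xi_j-3a^{j+1},\qquad\xi_j=a^j\big(\cos(a^{-j}W_{s_j})-e^{-1/2}\big).$$
These payoffs are bounded and 1-Lipschitz. Each $h_{s_j}$ has negative mean, and for $j<m-1$,
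$$E_{s_{j+1}}[h_{s_j}]\le a^{j+2}-3a^{j+1}\le-2a^{j+1}-3a^{j+2}\le h_{s_{j+1}} .$$
Thus $h$ is a supermartingale and $V_0=0$.

Suppose $\pi=\int\theta\,dW$ has $F(\pi)\le a^m$. Then $E(\xi_j-\pi_{s_j})^+\le4a^{j+1}$. Since $\xi_j-\pi_{s_j}$ has mean zero, $E|\xi_j-\pi_{s_j}|\le8a^{j+1}$.

By Brownian scaling, the claim applies to $\tilde\theta_t=\theta_{s_jt}$ with $N=1$ and $A=[1/2,1]$. It gives
$$E\int_A\int_A(\tilde\theta_t-\tilde\theta_s)^2\,ds\,dt=E[o_A(\tilde\theta)^2]\ge c_0^2/4 .$$
Hence each interval $[s_j/2,s_j]$ contains times $s<t$ with $E(\theta_t-\theta_s)^2\ge c_0^2$. These $m$ intervals are disjoint, so $J(\theta)\ge c_0^2m$.

*Part (b).* Take $h_0=0$ and $h_1=\xi$, so that $V_0=0$. For $\pi=\int\theta\,dW-C$,
$$F(\pi)=E(M_1+C_1)^+\ge\max\{\tfrac12E|M_1|,\ E[C_1]\}.$$
If $\theta$ changes at most $n$ times, then at most $n$ cells have $o_A(\theta)>0$. The claim with $N=2n+1$ gives $F(\pi)\ge c_0/(32\sqrt{2n+1})$.

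For transaction costs, a cell with $o_A(\theta)\ge c_0/N$ carries total variation at least $c_0\sqrt{2/N}$. The claim therefore gives
$$F(\pi)\ge\min\Big\{\frac{c_0}{32\sqrt N},\ \frac{\lambda c_0}4\sqrt{N/2}\Big\}.$$
Take $N=\lceil1/\lambda\rceil$. A sufficiently small universal $c$ now serves in both parts. □
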